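# A short proof of the facet description and split rank bound for single row corner relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the one-row relaxation of a simplex tableau with rational data, one integer non-basic variable and two continuous non-basic variables of opposite signs. Fukasawa, Poirrier and Xavier showed that its nontrivial facets come from a finite sequence of maximal $(\mathbb Z\times\mathbb Z_+)$-free wedges and splits, and that the $j$th facet has split rank at most $j$. We give a simpler proof of both facts. The facets are read off from the breakpoints of two convex functions of one variable, and the rank bound follows from one observation on lattice-free triangles. The argument does not rely on the original enumeration algorithm, whose recursion we recover as a consequence.

**Keywords** Integer programming · Intersection cuts · Split rank

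**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Intersection cuts [4] turn lattice-free convex sets into valid inequalities, and they have been studied intensively since the work of Andersen et al. [2] on two rows of a simplex tableau. They are also useful for a single row, because the integrality of a non-basic variable can be encoded as a second row [8]. For one such variable, this gives the sets

$$P_{LP}=\{(x,s)\in\mathbb R^2\times\mathbb R^3_+ : x=f+Rs\},\qquad P_I=\{(x,s)\in P_{LP}: x\in S\},$$

where $S=\mathbb Z\times\mathbb Z_+$, $R=[r^1|r^2|r^3]$ and

$$f=\binom{\phi}{0},\quad r^1=\binom{\rho}{1},\quad r^2=\binom10,\quad r^3=\binom{-1}{0}.$$

For $i\in\{2,3\}$, let $K_i=\mathbb Z^2\cap(f+\operatorname{cone}(r^1,r^i))$, and let $k_i$ be the number of vertices of $\operatorname{conv}(K_i)$. The following statement collects the main results of Fukasawa, Poirrier and Xavier [12, Sects. 2–4].

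**Theorem 1** *Let $\phi\in\mathbb Q\setminus\mathbb Z$ and $\rho\in\mathbb Q$. There are maximal $S$-free sets $W_1,\dots,W_k$, with $k\le k_2+k_3-1$, that have the following properties.*

(i) *They are wedges with apices on $f+\operatorname{cone}(r^1)$, listed by increasing distance of the apex from $f$, except that $W_k$ may be a split parallel to $r^1$.*

(ii) *Their intersection cuts are exactly the nontrivial facet-defining inequalities of $\operatorname{conv}(P_I)$.*

(iii) *The cut from $W_j$ has split rank at most $j$ with respect to $P_{LP}$. Hence $\operatorname{conv}(P_I)$ has split rank at most $k_2+k_3-1$.*

The proof in [12] constructs the sets $W_j$ by a recursion with four cases. It verifies that each step preserves the remaining vertices of the two knapsack hulls, and then shows that the output is $S$-free and complete. A separate lemma on crossing wedges yields the rank bound.

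We avoid these steps by treating the coefficient of $s_1$ as a parameter. Once it is fixed, the best coefficients of $s_2$ and $s_3$ are given by two independent formulas, whose breakpoints list the facets in the right order. Two consecutive facets then share two tight points, and the triangle that these points form with the later apex fits inside a split.

Several earlier ideas are involved. Agra and Constantino [1] and Atamtürk and Rajan [3] described the convex hull of knapsack sets with two integer variables, building on Hirschberg and Wong [13]. Wedges appear in Conforti et al. [8], and the use of polarity to find the facets of multi-row models appears in [2,6]. The plan of deriving each cut from its predecessor with one split is that of [12]. The normalization of triangles in Lemma 6 is standard, see for instance [10,11], and we claim no novelty for that lemma. Splits through consecutive lattice points also drive the planar algorithm of Basu et al. [5]. For general two-row models, Dey and Louveaux [10] determined which facets have finite split rank, and Bhardwaj and Narayanan [7] obtained split proofs of polynomial length for two-row relaxations of pure-integer polytopes. We use none of these results.

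In Sect. 2, we prove parts (i) and (ii) of Theorem 1, together with the characterization of facets by tight vertices in [12, Theorem 6]. In Sect. 3, we attach a split to each wedge and check that our sequence is the one enumerated in [12]. In Sect. 4, we prove part (iii).

## 2 The facets of the model

We use two textbook facts.

- *Meyer's theorem* [14]. If a rational polyhedron has mixed-integer points, then their convex hull is a polyhedron with the same recession cone.
- *Blocking polarity* [15, Sect. 9.2]. Let $P\subseteq\mathbb R^n_+$ be a polyhedron with recession cone $\mathbb R^n_+$ and $0\notin P$. Its nontrivial facet-defining inequalities, that is, those other than $s_i\ge0$, are exactly the inequalities $\alpha^Ts\ge1$ where $\alpha$ is a vertex of the *blocker* $\{\alpha\ge0:\alpha^Ts\ge1\text{ for all }s\in P\}$.

Since $s$ determines $x$, we identify $(x,s)$ with $s$. Then $P_{LP}=\mathbb R^3_+$, and by the first fact the second applies to $\operatorname{conv}(P_I)$.

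Let $d(x)=x_1-\phi-\rho x_2$. We call the line $d=0$ the *axis*, and $x_2$ the *height* of $x$. The system $x=f+Rs$ says that $s_1=x_2$ and $s_2-s_3=d(x)$. If $x_2\ge 0$, its smallest nonnegative solution is

$$\bar x=\big(x_2,\ \max\{d(x),0\},\ \max\{-d(x),0\}\big).$$

The points of $P_I$ are thus $\bar z+\mu(0,1,1)$ with $z\in S=K_2\cup K_3$ and $\mu\ge0$.

Let $t_*$ be the reciprocal of the height of the lowest point of $S$ on the axis, with $t_*=0$ if there is no such point. For $i\in\{2,3\}$, let $V_i$ be the set of vertices of $\operatorname{conv}(K_i)$ that are not on the axis, and define

$$g_i(t)=\max_{v\in V_i}\frac{1-tv_2}{|d(v)|}.\tag{1}$$

This function is convex and piecewise linear, with at most $k_i-1$ breakpoints. It is positive, because $(\lceil\phi\rceil,0)\in V_2$ and $(\lfloor\phi\rfloor,0)\in V_3$.

**Lemma 2** *The blocker of $\operatorname{conv}(P_I)$ is*

$$\{\alpha\in\mathbb R^3:\ \alpha_1\ge t_*,\ \ \alpha_2\ge g_2(\alpha_1),\ \ \alpha_3\ge g_3(\alpha_1)\}.$$

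*Proof* A vector $\alpha\ge0$ is in the blocker if and only if

$$\alpha^T\bar z=\alpha_1z_2+\alpha_i|d(z)|\ge1\qquad\text{for all }z\in K_i,\ i\in\{2,3\}.$$

For the points on the axis, this says that $\alpha_1\ge t_*$. On the pointed polyhedron $\operatorname{conv}(K_i)$, the left-hand side is affine and nonnegative, so it is minimized at a vertex. Only the conditions for $z\in V_i$ therefore remain, and they say that $\alpha_i\ge g_i(\alpha_1)$. □

Let $t_1>\dots>t_k=t_*$ consist of $t_*$ and all breakpoints of $g_2$ or $g_3$ that exceed it. Then

$$k\le 1+(k_2-1)+(k_3-1)=k_2+k_3-1 .$$

Put $\alpha^j=(t_j,g_2(t_j),g_3(t_j))$. We refer to $(\alpha^j)^Ts\ge1$ as *cut $j$*.

**Proposition 3** *The nontrivial facet-defining inequalities of $\operatorname{conv}(P_I)$ are exactly cuts $1,\dots,k$.*

*Proof* By Lemma 2, a vertex of the blocker has the form $(t,g_2(t),g_3(t))$, since otherwise $\alpha_2$ or $\alpha_3$ could be moved in both directions. Such a point is the midpoint of two other points of the blocker exactly when $t>t_*$ and both $g_2$ and $g_3$ are affine near $t$. So the vertices are $\alpha^1,\dots,\alpha^k$, and blocking polarity applies. □

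A convex set is *$S$-free* if it has $f$, but no point of $S$, in its interior. The *intersection cut* from such a set $\{x:c_\ell^T(x-f)\le1\text{ for all }\ell\}$ is $\sum_i(\max_\ell c_\ell^Tr^i)s_i\ge1$. A *split* is a set $\{x:\pi_0\le\pi^Tx\le\pi_0+1\}$ with $\pi\in\mathbb Z^2\setminus\{0\}$ and $\pi_0\in\mathbb Z$. Define

$$W_j=\{x\in\mathbb R^2:\ t_jx_2+g_2(t_j)d(x)\le1,\ \ t_jx_2-g_3(t_j)d(x)\le1\}.\tag{2}$$

If $t_j>0$, we write $h_j=1/t_j$ and $u^j=f+h_jr^1$.

**Proposition 4** *The set $W_j$ is maximal $S$-free, and its intersection cut is cut $j$. It is a wedge with apex $u^j$ if $t_j>0$, and a split parallel to $r^1$ if $t_j=0$.*

*Proof* The pair $(x_2,d(x))$ is a linear function of $x-f$, with values $(1,0)$, $(0,1)$, $(0,-1)$ at $r^1,r^2,r^3$. This gives the coefficients $\alpha^j$, and also the apex when $t_j>0$.

For $x_2\ge0$, the larger of the two left-hand sides in (2) is $(\alpha^j)^T\bar x$. Since cut $j$ is valid, $W_j$ is $S$-free. The maximizers in (1) at $t_j$ lie off the axis, so they provide a point of $S$ in the relative interior of each side of $W_j$. Any larger convex set has one of these points in its interior. Hence $W_j$ is maximal.

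If $t_j=0$, then $W_j$ is a strip parallel to the rational vector $r^1$. An integer point in its interior could be translated along $r^1$ into $S$, so there is none. As both boundary lines contain integer points, $W_j$ is a split. □

This proves parts (i) and (ii) of Theorem 1. For completeness we also prove [12, Theorem 6], which is not needed later.

**Proposition 5** *A valid inequality $\alpha^Ts\ge1$ with $\alpha>0$ is facet-defining for $\operatorname{conv}(P_I)$ if and only if it is tight at three distinct vertices. Any three such vertices include a point $\bar v$ with $v$ a vertex of $\operatorname{conv}(K_2)$, and a point $\bar w$ with $w$ a vertex of $\operatorname{conv}(K_3)$.*

*Proof* Three vertices of a polyhedron are never collinear. Since $\alpha>0$, the face defined by the inequality is bounded, so it is two-dimensional exactly when it has at least three vertices.

Every vertex of $\operatorname{conv}(P_I)$ has the form $\bar z$, and so lies on the face $s_3=0$ or on the face $s_2=0$. The map $z\mapsto\bar z$ identifies these faces affinely with $\operatorname{conv}(K_2)$ and $\operatorname{conv}(K_3)$. The plane $\alpha^Ts=1$ meets each of the planes $s_2=0$ and $s_3=0$ in a line, so neither face contains all three vertices. □

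## 3 Enumerating the wedges and their splits

Our only tool from lattice geometry is the following.

**Lemma 6** *Let $a,b\in\mathbb Z^2$ and $u\in\mathbb R^2$ be affinely independent. Suppose that neither the interior of the triangle $\operatorname{conv}\{a,b,u\}$ nor the open segment $(a,b)$ contains an integer point. Then the triangle lies in a split that has $a$ and $b$ on opposite boundary lines.*

*Proof* As $b-a$ is primitive, there are affine unimodular coordinates $y$ in which $a=(0,0)$, $b=(1,0)$ and $u=(p,q)$ with $q>0$. After a shear $y\mapsto(y_1-ny_2,\,y_2)$ with $n\in\mathbb Z$, we have $0\le p<q$. If $p>1$, then

$$(1,1)=\frac{p-1}{q}\,a+\frac{q-p}{q}\,b+\frac1q\,u$$

is interior to the triangle. Hence $p\le1$, and the split $0\le y_1\le1$ has the required properties. □

Let *cut $0$* be the inequality $s_1\ge0$, and set $t_0=\infty$ and $h_0=0$. Fix $j\in\{1,\dots,k\}$. Neither $g_2$ nor $g_3$ has a breakpoint strictly between $t_j$ and $t_{j-1}$. So there are $b^j\in V_2$ and $a^j\in V_3$ that attain the maxima in (1) throughout this interval. For $j=1$, the interval is unbounded and the maxima are positive, which forces $a^1=(\lfloor\phi\rfloor,0)$ and $b^1=(\lceil\phi\rceil,0)$. In all cases,

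$$\bar a^j\text{ and }\bar b^j\text{ are tight for both cut }j-1\text{ and cut }j.\tag{3}$$

In particular, $a^j$ and $b^j$ lie in the relative interiors of the two different sides of $W_j$.

**Proposition 7** *If $t_j>0$, then $u^j$ lies in a split $\Sigma_j$ that has $a^j$ and $b^j$ on opposite boundary lines. The interior of $\Sigma_j$ contains $f+hr^1$ for all $h\in[h_{j-1},h_j)$.*

*Proof* The interior of $\operatorname{conv}\{a^j,b^j,u^j\}$ and the segment $(a^j,b^j)$ lie in the interior of $W_j$, at nonnegative heights. They therefore contain no integer point, and Lemma 6 gives $\Sigma_j$.

The segment $(a^j,b^j)$ crosses the axis at a point $m$, which is interior to $\Sigma_j$. Hence $[m,u^j)$ is interior to $\Sigma_j$. By (3) for cut $j-1$, the heights of $a^j$ and $b^j$ are at most $h_{j-1}$, and so is the height of $m$. □

The rank bound needs only (3) and Proposition 7. The rest of this section serves to match our numbering with that of [12].

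The segment $(a^j,b^j)$ contains no integer point, also when $t_j=0$. We can thus choose affine unimodular coordinates $y$ in which $a^j=(0,0)$, $b^j=(1,0)$ and $r^1$ is a positive multiple of some $(\rho',1)$. Let $(\phi',0)$ be the point of the axis with $y_2=0$, and let

$$\mathcal S_j=\{y:\ 0\le y_1-\lfloor\phi'+\rho'\rfloor y_2\le1\}.$$

**Proposition 8** (i) *We have $j=k$ if and only if $t_j=0$ or $u^j\in\mathbb Z^2$. If $j<k$, then $a^{j+1}$ and $b^{j+1}$ are the integer points nearest to $u^j$ on $[a^j,u^j]$ and $[b^j,u^j]$, respectively.*

(ii) *If $t_j=0$, then $W_j=\mathcal S_j$. Otherwise, the axis leaves $\mathcal S_j$ at $u^j$, and $W_j=u^j+\operatorname{cone}(a^j-u^j,\,b^j-u^j)$.*

*Proof* (i) The first claim follows from the definition of $t_*$. Let $j<k$. By (3), the point $a^{j+1}$ lies in $W_{j+1}$ and on the same side of $W_j$ as $a^j$. Since $u^j$ is interior to $W_{j+1}$, the segment $(a^{j+1},u^j]$ contains no integer point. The argument for $b^{j+1}$ is the same.

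(ii) Let $w=(\phi'+\rho',1)$, a point of the axis. A split with $a^j$ and $b^j$ on opposite boundary lines has the form $0\le y_1-ny_2\le1$ with $n\in\mathbb Z$. It equals $\mathcal S_j$ if $w$ is in its interior. This settles the case $t_j=0$.

Let $t_j>0$. The triangle $\operatorname{conv}\{a^j,b^j,u^j\}$ contains a third integer point $c$. If $j=k$, take $u^j$. If $j<k$, then $t_j$ is a breakpoint, so $a^{j+1}\ne a^j$ or $b^{j+1}\ne b^j$, and (i) provides $c$. As $c$ has $y_2\ge1$, so does $u^j$, and hence $w\in\Sigma_j$. Moreover, $u^j$ is on the boundary of $\Sigma_j$, since otherwise $c$ would be interior to $\Sigma_j$. If $w$ is interior to $\Sigma_j$, then $\Sigma_j=\mathcal S_j$. If not, then $w=u^j$ is an integer point, and it is on the boundary of $\mathcal S_j$ as well. The formula for $W_j$ follows from (3). □

Starting from $a^1$ and $b^1$, Proposition 8 determines all the sets $W_j$. It is the recursion of [12, Definition 13], so the two sequences coincide.

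## 4 Bounding the split rank

The *split closure* [9] of a convex set $Q\subseteq P_{LP}$ is the intersection, over all splits $\Sigma$, of the sets $\operatorname{conv}\{(x,s)\in Q:x\notin\operatorname{int}\Sigma\}$. An inequality has *split rank* at most $j$ if it is valid after $j$ successive closures of $P_{LP}$. The split rank of $\operatorname{conv}(P_I)$ is the least number of closures that produces it.

**Theorem 9** *For every $j\in\{1,\dots,k\}$, cut $j$ has split rank at most $j$.*

*Proof* If $t_j=0$, then every $(x,s)\in P_{LP}$ that violates cut $j$ has $x$ in the interior of the split $W_j$, because $s\ge\bar x$. So the rank is at most one.

For the other cuts we use induction, starting from cut $0$, which has rank zero. It suffices to show that if $(x,s)\in P_{LP}$ satisfies cut $j-1$ and violates cut $j$, then $x\in\operatorname{int}\Sigma_j$.

Write $a=a^j$ and $b=b^j$. Set $\lambda=s_3/|d(a)|\ge0$, $\mu=s_2/d(b)\ge0$ and $\kappa=1-\lambda-\mu$. Then

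$$s=\lambda\bar a+\mu\bar b+\eta\,(1,0,0)$$

for some $\eta\in\mathbb R$. For $\ell\in\{j-1,j\}$, scale cut $\ell$ so that $s_1$ has coefficient one. Its right-hand side is then $h_\ell$, and by (3) its left-hand side at $s$ is $(\lambda+\mu)h_\ell+\eta$. Our assumption on $s$ thus reads

$$\kappa h_{j-1}\le\eta<\kappa h_j .$$

It follows that $\kappa>0$ and that $h=\eta/\kappa$ lies in $[h_{j-1},h_j)$. Therefore

$$x=f+Rs=\lambda a+\mu b+\kappa\,(f+hr^1)$$

is a convex combination of three points of $\Sigma_j$. By Proposition 7, the third point is interior to $\Sigma_j$, and its weight is positive. Hence $x\in\operatorname{int}\Sigma_j$. □

**Corollary 10** *The split rank of $\operatorname{conv}(P_I)$ is at most $k$, and hence at most $k_2+k_3-1$.*

*Proof* The $k$th split closure contains $\operatorname{conv}(P_I)$. By Theorem 9, it satisfies cuts $1,\dots,k$, which together with $s\ge0$ describe $\operatorname{conv}(P_I)$ by Proposition 3. □

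This completes the proof of Theorem 1.

As an illustration, take $\phi=1/2$ and $\rho=2/7$. Then $t_*=0$, $V_2=\{(1,0),(1,1),(2,5)\}$ and $V_3=\{(0,0),(1,2)\}$, so

$$g_2(t)=\max\{2,\ \tfrac{14}{3}(1-t),\ 14(1-5t)\},\qquad g_3(t)=\max\{2,\ 14(1-2t)\}.$$

Table 1 lists the resulting $k_2+k_3-1=4$ cuts.

**Table 1** The cuts and the splits that derive them, for $\phi=1/2$ and $\rho=2/7$

| $j$ | $\alpha^j$ | $a^j$ | $b^j$ | Split |
|---|---|---|---|---|
| 1 | $(4/7,\ 2,\ 2)$ | $(0,0)$ | $(1,0)$ | $0\le x_1\le1$ |
| 2 | $(3/7,\ 8/3,\ 2)$ | $(0,0)$ | $(1,1)$ | $0\le 2x_1-x_2\le1$ |
| 3 | $(1/7,\ 4,\ 10)$ | $(1,2)$ | $(1,1)$ | $2\le 4x_1-x_2\le3$ |
| 4 | $(0,\ 14,\ 14)$ | $(1,2)$ | $(2,5)$ | $3\le 7x_1-2x_2\le4$ |

## 5 Conclusion

We have reproved the facet description and the split rank bound of [12] for a rational row with one integer non-basic variable. The two functions in (1) supply the facets, their order and their number. They also supply the two tight points shared by consecutive cuts, from which Lemma 6 produces the required split. The argument rests on the fact that fixing one coefficient decouples the other two. It does not address several integer non-basic variables, which are handled in [12] by lifting.
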